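# The Least Smooth Majorant of a Convex Function in a Normed Space and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least majorant of prescribed smoothness of a supremum of affine functions. For Lipschitz gradients in Euclidean space this is the upper compensated convex transform. We determine its value at every point, in every normed space and for every concave modulus of continuity, up to multiplying the modulus by an absolute constant. The value is governed by the slopes of the nearly active affine functions, through the best uniform error with which their support function can be smoothed. We deduce a criterion for tightness and a Whitney extension theorem for convex $C^{1,\omega}$ functions, with absolute constants and no assumption on the space. We also obtain two-sided pointwise formulas for the maximum function in $\ell_p$, $p\ge2$, and for the largest eigenvalue in the operator norm. For semi-infinite maxima over a doubling index set, such as a subset of $\mathbb R^d$, we construct an explicit convexity preserving smoothing whose constants do not depend on the discretisation. It is exact at a maximum with quadratic growth once the parameter is large enough.

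**Keywords:** Compensated convex transforms, tight smooth approximation, convex extension, maximum function, semi-infinite minimax problem.

**2020 Mathematics Subject Classification:** 26B25, 46B20, 49J52, 52A41, 90C34, 90C47.

## 1. Introduction

In this paper we determine how closely, at each individual point, a function of prescribed smoothness can approach from above the convex function

$$f(x)=\sup\{\ell_i(x): i\in I\},\qquad \ell_i(x)=p_i(x)+b_i. \tag{1}$$

Here $I$ is any non-empty set and the $p_i$ are linear functionals on a real vector space $X$. Every proper lower semicontinuous convex function on a normed space has this form. We call a majorant of $f$ *tight* at $x$ if it equals $f$ there.

Our starting point is the work of Yin and Zhang [17] on $f_m(y)=\max_{j\le m}y_j$. They studied Zhang's upper compensated convex transform [18],

$$C^u_\lambda(f)=\lambda|\cdot|^2-\operatorname{co}\big[\lambda|\cdot|^2-f\big]. \tag{2}$$

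The gradient of $C^u_\lambda(f_m)$ is $2\lambda$-Lipschitz in the Euclidean norm, and its error is at most $(m-1)/(4m\lambda)$. It is tight exactly where the two largest coordinates differ by at least $1/(2\lambda)$. One of their aims was a tight smoothing for semi-infinite problems $\min_z\max_t g(z,t)$ that does not deteriorate when the grid in $t$ is refined.

The Euclidean norm is not the one that this application supplies. A unit step in $z$ moves the vector $(g(z,t_j))_{j\le m}$ by order one in the maximum norm, or in the Lipschitz seminorm in $t$, but by order $\sqrt m$ in the Euclidean norm. One therefore needs to understand tight approximation in other norms, where (2) is no longer available.

Next we describe the transform that replaces (2). A *penalty* is an even function $\varphi:X\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(th)\le t^2\varphi(h)$ for $t\ge1$. A *modulus* is a continuous concave non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. On a normed space, $\varphi_\omega(h)=\|h\|\,\omega(\|h\|)$ is a penalty. We call $g:X\to(-\infty,+\infty]$ *$\varphi$-semiconcave* if

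$$g(x+h)+g(x-h)\le 2g(x)+2\varphi(h),\qquad x,h\in X. \tag{3}$$

The *upper transform* $C^u_\varphi(f)$ is the infimum of all $\varphi$-semiconcave majorants of $f$. For continuous $\ell_i$ and $\varphi=\varphi_\omega$, it is convex and of class $C^{1,\omega}$ whenever it is finite. We write $C^u_\lambda$ when $\varphi=\lambda\|\cdot\|^2$. In Euclidean space this agrees with (2).

For a non-empty set $A$ of linear functionals, let $\sigma_A=\sup_{p\in A}p$ and

$$e_\varphi(A)=C^u_\varphi(\sigma_A)(0). \tag{4}$$

This is the best *uniform* error with which $\sigma_A$ can be smoothed from above. Where $f(x)$ is finite, let

$$A_\varepsilon(x)=\{p_i:\ \ell_i(x)\ge f(x)-\varepsilon\}$$

be the set of nearly active slopes. If (1) contains all continuous affine minorants of $f$ and no other functions, this is the $\varepsilon$-subdifferential. Our main result, Theorem 2.3, is

$$C^u_{600\varphi}(f)(x)-f(x)\ \le\ \sup_{\varepsilon>0}\big\{e_\varphi(A_\varepsilon(x))-\varepsilon\big\}\ \le\ C^u_{\varphi}(f)(x)-f(x). \tag{5}$$

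The second inequality records the obstruction that each set of nearly active slopes creates. The first says that there are no other obstructions, and that a single smooth convex function meets all of these bounds at all points.

The uniform problem has received much attention. Nesterov [11] introduced smoothing by strongly convex regularisers of the dual variable. The existence of such regularisers is governed by martingale inequalities; see Pisier [13] and Srebro, Sridharan and Tewari [16]. Samakhoana and Grimmer [14] found the optimal Euclidean smoothings of sublinear functions. For $f_m$ in the maximum norm the optimal error has order $\log m/\lambda$ [7, 15]. Regularised suprema are also studied in [1].

The pointwise results known to us require a smooth norm. They include the tightness theorem of [18] and the asymptotic formula of [19] in Euclidean space. They also include the convex extension theorems of [2, 3, 6] in Hilbert and superreflexive spaces. With a smooth norm one can touch $f$ from above by a paraboloid or a function like it. Kryštof [10] showed that in any normed space a $C^{1,\omega}$ function can be inserted between a continuous semiconvex function and a continuous semiconcave majorant. That result presupposes the majorant, and (5) decides when it exists and how low it can lie.

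The difficulty in (5) is that unboundedly many scales $\varepsilon$ must be combined at no cost. Weighted log-sum-exp combinations, as used in online model selection [8], charge a logarithmic price that grows with the number of scales. Such a price would destroy tightness. Our main new tool is an explicit functional of probability measures on the half-line that is strongly concave for the Wasserstein distance and bounded by the second moment (Lemma 2.5).

The rest of the paper is arranged as follows. In Section 2 we prove (5) and the resulting criterion for tightness. We also show that in $c_0$ tightness cannot be read from the germ of $f$.

In Section 3 we characterise, in every normed space and up to an absolute factor in the modulus, the jets that extend to convex $C^{1,\omega}$ functions. We then evaluate (5) in two cases. For $f_m$ in the maximum norm, and for the largest eigenvalue in the operator norm, the transform lies between two expressions of the form

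$$\max_k\Big\{y_k+\frac{c\log k}{\lambda}\Big\}$$

with absolute constants $c>0$. Here $y_1\ge y_2\ge\cdots$ are the coordinates or the eigenvalues.

In Section 4 we treat suprema over a doubling metric space, and give an explicit smoothing that is pointwise optimal up to a factor depending only on the doubling constant. In Section 5 we compare it with the formula of [17] and with log-sum-exp. Two computations are deferred to the Appendix.

We write $\operatorname{Lip}(h)$ for the Lipschitz constant of $h$, and $\log$ for the natural logarithm. Finite index sets $J$ are always non-empty.

## 2. The upper transform of a supremum of affine functions

In this section $\varphi$ is a penalty on $X$ and $f$ is given by (1). We begin with basic properties. The iteration in the next proof is the familiar martingale construction (cf. [13]), and part (iii) is standard.

**Lemma 2.1.**

(i) *$C^u_\varphi(f)$ is convex and $\varphi$-semiconcave. It is finite everywhere or nowhere.*

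(ii) *The transform preserves order. It commutes with translations of the variable and with the addition of affine functions. Moreover $C^u_\varphi(f)=\sup_J C^u_\varphi(\max_{i\in J}\ell_i)$, where $J\subset I$ is finite.*

(iii) *Let $X$ be normed. Let $g$ be finite, convex and $\varphi_\omega$-semiconcave, with a continuous affine minorant. Then $g$ is $C^1$ and $\|g'(x)-g'(y)\|\le4\omega(\|x-y\|)$. If $\omega(r)=\lambda r$, then $g'$ is $2\lambda$-Lipschitz. Conversely, a function whose derivative has modulus $\omega$ is $\frac12\varphi_\omega$-semiconcave.*

**Proof.** Put

$$Tg(x)=\sup_h\big\{\tfrac12\big(g(x+h)+g(x-h)\big)-\varphi(h)\big\}.$$

Then $Tg\ge g$, with equality exactly when (3) holds. The operator $T$ preserves order and convexity. It commutes with translations, with the addition of affine functions and with suprema of upward directed families. Hence $C^u_\varphi(f)=\sup_nT^nf$, and this function satisfies (3). By (3), finiteness at one point gives finiteness everywhere. This proves (i) and (ii).

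In (iii), inequality (3) and the minorant bound $g$ above on bounded sets, so $g$ is continuous. For $p\in\partial g(x)$ and $q\in\partial g(y)$, convexity and (3) at the point $(x+y)/2$ give

$$(q-p)(v)\le g(y+v)+g(x-v)-g(x)-g(y)\le2\varphi_\omega\big(v+\tfrac12(y-x)\big).$$

Taking $x=y$ and $v\to0$ shows that the subgradient is unique. Taking $\|v\|=\|x-y\|/2$ gives the bound $4\omega$.

If $\omega(r)=\lambda r$, then $t\mapsto g(x+th)-\lambda t^2\|h\|^2$ is concave. So $0\le g(x+h)-g(x)-g'(x)h\le\lambda\|h\|^2$, which is the usual criterion for $g'$ to be $2\lambda$-Lipschitz.

For the converse, the second difference is at most $\|h\|\int_0^1\omega(2t\|h\|)\,dt$. This is at most $\varphi_\omega(h)$ by Jensen's inequality. □

By Lemma 2.1(ii), $e_\varphi(A)$ increases with $A$ and is invariant under translations of $A$. It is also the supremum of its values on finite subsets of $A$.

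**Lemma 2.2.** *Suppose $e_\varphi(A)\le s$ with $0<s<\infty$, and let $g=C^u_\varphi(\sigma_A)$. Then*

(i) *$g(x+h)\le g(x)+\sigma_A(h)$, and in particular $\sigma_A\le g\le\sigma_A+e_\varphi(A)$;*

(ii) *$e_{\mu\varphi}(A)\le s/\mu$ for $\mu\ge1$;*

(iii) *$|p(h)-q(h)|\le4\max\{\sqrt{s\varphi(h)},\,\varphi(h)\}$ for $p,q\in A$ and $h\in X$.*

**Proof.** For (i), apply the transform to $\sigma_A(\cdot+h)\le\sigma_A+\sigma_A(h)$. For (ii), note that $g(\mu\,\cdot)/\mu$ is a $\mu\varphi$-semiconcave majorant of $\sigma_A$. For (iii) and $t\ge1$,

$$t\,|p(h)-q(h)|\le g(th)+g(-th)\le2s+2t^2\varphi(h).$$

Take $t=\max\{1,\sqrt{s/\varphi(h)}\}$, or let $t\to\infty$ if $\varphi(h)=0$. □

Define

$$\Psi_\varphi(x)=\sup_{J\subset I\text{ finite}}\Big\{\min_{i\in J}\ell_i(x)+e_\varphi(\{p_i:i\in J\})\Big\}. \tag{6}$$

If $f(x)<\infty$, the properties of $e_\varphi$ listed above give

$$\Psi_\varphi(x)=f(x)+\sup_{\varepsilon>0}\{e_\varphi(A_\varepsilon(x))-\varepsilon\}.$$

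The following is our main result.

**Theorem 2.3.** *For every real vector space $X$, every penalty $\varphi$ and every function $f$ of the form (1),*

$$C^u_{600\varphi}(f)\le\Psi_\varphi\le C^u_\varphi(f)\qquad\text{on }X. \tag{7}$$

**Corollary 2.4.** *Let $f(x)<\infty$. If some $\varphi$-semiconcave majorant of $f$ is tight at $x$, then*

$$e_\varphi(A_\varepsilon(x))\le\varepsilon\quad\text{for all }\varepsilon>0. \tag{8}$$

*Conversely, $C^u_{600\varphi}(f)$ is tight at every point where (8) holds.*

The corollary is immediate from (7). We need two lemmas for the theorem.

For a finitely supported probability measure $\pi$ on $[0,\infty)$, put $G(s)=\pi((s,\infty))$ and

$$V(\pi)=\frac12\operatorname{Var}(\pi)+\iint_{0<s<t}G(t)\log\frac{G(s)}{G(t)}\,ds\,dt. \tag{9}$$

The integrand is zero where $G(t)=0$. For two such measures let $W(\pi_0,\pi_1)=\int_0^\infty|G_1-G_0|\,ds$ be their Wasserstein distance, so that

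$$\Big|\int h\,d(\pi_1-\pi_0)\Big|\le\operatorname{Lip}(h)\,W(\pi_0,\pi_1).$$

**Lemma 2.5.** *We have $0\le V(\pi)\le\frac32\int r^2\,d\pi(r)$. If $\pi_\theta=(1-\theta)\pi_0+\theta\pi_1$, then $V(\pi_\theta)$ is continuous on $[0,1]$ and smooth on $(0,1)$, and*

$$-\frac{d^2}{d\theta^2}V(\pi_\theta)\ge W(\pi_0,\pi_1)^2. \tag{10}$$

The proof is in the Appendix. The second lemma is dual smoothing in the sense of [11].

**Lemma 2.6.** *Let $U$ be a real function on the finitely supported probability measures on a metric space $K$. Suppose that*

$$U\Big(\frac{\mu_0+\mu_1}2\Big)\ge\frac{U(\mu_0)+U(\mu_1)}2+\frac1{16\lambda}\Big(\int h\,d(\mu_1-\mu_0)\Big)^2 \tag{11}$$

*for all $\mu_0,\mu_1$ and all $1$-Lipschitz $h$. For $u:K\to\mathbb R$ put $S(u)=\sup_\mu\{\int u\,d\mu+U(\mu)\}$. Then $S$ is convex and non-decreasing, $S(u+c)=S(u)+c$ for constants $c$, and for Lipschitz $h$,*

$$S(u+h)+S(u-h)\le2S(u)+2\lambda\operatorname{Lip}(h)^2. \tag{12}$$

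**Proof.** Only (12) needs proof, and we may assume $L=\operatorname{Lip}(h)>0$. Given $\mu_0,\mu_1$, write $\int h\,d(\mu_1-\mu_0)=La$. By (11),

$$\int(u+h)\,d\mu_1+U(\mu_1)+\int(u-h)\,d\mu_0+U(\mu_0)\le2S(u)+La-\frac{a^2}{8\lambda}.$$

The last two terms sum to at most $2\lambda L^2$. □

**Proof of Theorem 2.3.** For finite $J\subset I$ we have

$$f(x+h)\ge\min_{i\in J}\ell_i(x)+\max_{i\in J}p_i(h).$$

Applying the transform in $h$ and setting $h=0$ gives the second inequality in (7).

Passing to a subfamily can only decrease $\Psi_\varphi$. So, by Lemma 2.1(ii), it suffices to prove the first inequality for finite $I$. We translate the given point to $0$ and subtract an $\ell_i$ that is largest there. Then $\ell_i=p_i-\varepsilon_i$ with $\varepsilon_i\ge0$, and one of the $\ell_i$ vanishes identically. In particular $\Psi_\varphi(0)\ge0$. We may assume that $\Psi_\varphi(0)$ is finite, and we fix $\delta>\Psi_\varphi(0)$.

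*Step 1: separating the scales.* Put $s_k=4^k\delta$ for $1\le k\le n$, where $n$ is so large that $s_n\ge\delta+\max_i\varepsilon_i$. Let

$$B_k=\{p_i:\ \varepsilon_i+\delta\le s_k\}.$$

Then $0\in B_k$, and (6) gives $e_\varphi(B_k)\le\Psi_\varphi(0)+s_k-\delta\le s_k$. Define

$$z_k=C^u_{16\varphi}(\sigma_{B_k})-s_k/4.$$

By Lemma 2.2(ii), $z_k$ is finite and $z_k(0)\le-3s_k/16$. Given $i$, the least $k$ with $\varepsilon_i+\delta\le s_k$ satisfies $\varepsilon_i+\delta\ge s_k/4$. Therefore

$$f-\delta\le\max_kz_k. \tag{13}$$

*Step 2: combining the scales.* Let $r_k=\sqrt{s_k}$. We identify $y\in\mathbb R^n$ with a function on $R=\{r_1,\dots,r_n\}\subset[0,\infty)$, and put

$$S(y)=\sup_\pi\Big\{\int y\,d\pi+\frac18V(\pi)\Big\},$$

where $\pi$ ranges over the probability measures on $R$. By (10), the value of $V$ at a midpoint exceeds the average of its end values by at least $W^2/8$. So $V/8$ satisfies (11) with $\lambda=4$. Lemmas 2.5 and 2.6 give

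$$\max_ky_k\le S(y)\le\max_k\Big(y_k+\frac{3s_k}{16}\Big),\qquad S(y+d)+S(y-d)\le2S(y)+8\operatorname{Lip}(d)^2. \tag{14}$$

Let $F(x)=S(z_1(x),\dots,z_n(x))$. By (13) and (14), $F\ge f-\delta$ and $F(0)\le0$.

*Step 3: semiconcavity of $F$.* Fix $x,h$ and put $d_k=\frac12\big(z_k(x+h)-z_k(x-h)\big)$. Since $z_k$ is $16\varphi$-semiconcave,

$$z_k(x\pm h)\le z_k(x)\pm d_k+16\varphi(h).$$

By Lemma 2.2(i) for the penalty $16\varphi$, and Lemma 2.2(iii) for $\varphi$ with $q=0$,

$$|d_k|\le\max_{p\in B_k}|p(h)|\le4\max\{r_k\sqrt{\varphi(h)},\,\varphi(h)\}.$$

Let $d_k'=d_k$ if $|d_k|\le4r_k\sqrt{\varphi(h)}$, and $d'_k=0$ otherwise. Then $|d_k-d_k'|\le4\varphi(h)$, so

$$z_k(x\pm h)\le z_k(x)\pm d_k'+20\varphi(h).$$

The radii double at each step, so $r_j+r_k\le3|r_j-r_k|$ for $j\ne k$. Hence $\operatorname{Lip}(d')\le12\sqrt{\varphi(h)}$. Since $S$ is non-decreasing and commutes with constants, (14) gives

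$$F(x+h)+F(x-h)\le2F(x)+(8\cdot144+40)\,\varphi(h)=2F(x)+2\cdot596\,\varphi(h).$$

Thus $F+\delta$ is a $600\varphi$-semiconcave majorant of $f$, and $C^u_{600\varphi}(f)(0)\le\delta$. Letting $\delta\downarrow\Psi_\varphi(0)$ completes the proof. □

**Remark 2.7.** In a Hilbert space with $\varphi=\lambda|\cdot|^2$ we have $e_\varphi(A)=r(A)^2/(4\lambda)$, where $r(A)$ is the circumradius. Indeed, the least constant $c$ with $\sigma_A\le c+\langle q,\cdot\rangle+\lambda|\cdot|^2$ is $\sup_{p\in A}|p-q|^2/(4\lambda)$, and $C^u_\lambda(\sigma_A)$ lies below its tangent paraboloid at $0$. For $k$ coordinate vectors this gives the value $(k-1)/(4k\lambda)$ found in [17].

In a general space we have no closed formula for $e_\varphi(A)$. Theorem 2.3 reduces the pointwise problem to this uniform one. We have not optimised the constant $600$.

We will use the following well-known estimates. The log-sum-exp function

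$$H_\beta(y)=\frac1\beta\log\sum_{j\le m}e^{\beta y_j}$$

has second derivative at most $\beta\|h\|_\infty^2$ in the direction $h$, and $f_m\le H_\beta\le f_m+(\log m)/\beta$.

For a bound in the other direction, label $2^n$ coordinates by $i\in\{-1,1\}^n$. Let $h_j(i)=\tau i_j$ on these coordinates, and $h_j=0$ on any others. For every choice of signs, the maximum of $\sum_j\pm h_j$ over the labelled coordinates is $n\tau$. Let $g$ be a $\lambda\|\cdot\|^2$-semiconcave majorant of $a$ times this maximum, where $a>0$, and suppose $\|h_j\|\le2\tau$. Applying (3) $n$ times gives $g(0)\ge an\tau-4n\lambda\tau^2$. With $\tau=a/(8\lambda)$,

$$g(0)\ge\frac{a^2n}{16\lambda}. \tag{15}$$

**Example 2.8.** In Euclidean space, a convex Lipschitz function that is $C^{1,1}$ near $x$ has a tight transform at $x$ for large $\lambda$ [18]. This fails in $c_0$, even for functions with good uniform smoothings. Take disjoint blocks $I_n\subset\mathbb N$ of size $2^{16^n}$, and let

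$$f(x)=\sum_{n\ge1}8^{-n}\max\Big\{0,\ \max_{i\in I_n}x_i-1\Big\}.$$

This function is convex and Lipschitz, and it vanishes on the unit ball. Replacing the $n$-th maximum by $H_\beta$ with $\beta=2\lambda4^n$ shows that $C^u_\lambda(f)\le f+1/\lambda$. However, (15) gives

$$C^u_\lambda(f)(0)\ge\sup_n\Big\{\frac{4^{-n}}{16\lambda}-8^{-n}\Big\}>0\qquad\text{for every }\lambda>0.$$

So the nearly active slopes in (8) cannot be replaced by the germ of $f$.

## 3. Smooth convex extensions and finite maximum functions

Our first application is a Whitney extension theorem with no hypothesis on the space.

**Theorem 3.1.** *Let $X$ be a normed space, $\omega$ a modulus and $M>0$. Let $E\subset X$ be non-empty, and let $v:E\to\mathbb R$ and $G:E\to X^*$. Consider the condition*

$$e_{M\varphi_\omega}(G(J))\le\max_{y\in J}\{v(x)-v(y)-G(y)(x-y)\}\quad\text{for all }x\in E\text{ and all finite }J\subset E. \tag{16}$$

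(i) *If there is a convex $F\in C^1(X)$ with $F=v$ and $F'=G$ on $E$, and $F'$ has modulus $2M\omega$, then (16) holds.*

(ii) *If (16) holds, there is such an $F$ whose derivative has modulus $2400M\omega$.*

**Proof.** Put $\ell_y(x)=v(y)+G(y)(x-y)$ and $f=\sup_{y\in E}\ell_y$. Condition (16) says exactly that $\Psi_{M\varphi_\omega}\le v$ on $E$.

In (i), $F$ is an $M\varphi_\omega$-semiconcave majorant of $f$ by Lemma 2.1(iii). So $\Psi_{M\varphi_\omega}\le F$ by (7), and (16) follows.

In (ii), let $F=C^u_{600M\varphi_\omega}(f)$. For $x\in E$ we have $F\ge\ell_x$, and (7) gives $F(x)\le v(x)=\ell_x(x)$. Hence $F$ is finite, $F(x)=v(x)$ and $G(x)\in\partial F(x)$. Lemma 2.1(iii) gives the regularity. □

**Remark 3.2.** Let $\omega(r)=r$. In a Hilbert space, Remark 2.7 reduces (16), up to constants, to the two-point condition of [2, 3]:

$$v(x)-v(y)-G(y)(x-y)\ge\frac1{2L}\|G(x)-G(y)\|^2.$$

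In other spaces two points do not suffice. In $\ell_\infty^m$, let $E$ be the standard basis, let $v=1$, and let $G$ assign to each basis vector its coordinate functional. The two-point condition holds with $L=2$. But (15) and (16) show that every convex extension has $\operatorname{Lip}(F')\ge\frac18\lfloor\log_2m\rfloor$.

Next we extend the error estimate and the tightness criterion of [17] to the norms $\ell_p$, up to absolute constants.

**Theorem 3.3.** *Give $\mathbb R^m$ the $\ell_p$ norm, where $2\le p\le\infty$, and put $n_k=\lfloor\min\{p,\log_2k\}\rfloor$. If $y_1\ge\dots\ge y_m$, then*

$$\max_k\Big\{y_k+\frac{n_k}{16\lambda}\Big\}\le C^u_\lambda(f_m)(y)\le\max_k\Big\{y_k+\frac{450\,n_k}{\lambda}\Big\}. \tag{17}$$

**Proof.** Let $A$ consist of $k$ coordinate functionals, and let $\varphi=\lambda\|\cdot\|_p^2$. Since $2^{n_k/p}\le2$, estimate (15) gives $e_\varphi(A)\ge n_k/(16\lambda)$.

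The majorant $H_{2\lambda}$ gives $e_\varphi(A)\le(\log k)/(2\lambda)$. For $p<\infty$, the function $\|\cdot\|_p^2$ satisfies (3) with penalty $(p-1)\|\cdot\|_p^2$ [4]. So the majorant

$$\frac\lambda{p-1}\|\cdot\|_p^2+\frac{p-1}{4\lambda}$$

gives $e_\varphi(A)\le(p-1)/(4\lambda)$. Together these bounds yield $e_\varphi(A)\le3n_k/(4\lambda)$. Now (17) follows from (6) and (7), using $\lambda/600$ in place of $\lambda$ for the upper bound. □

For $p=2$ we have $n_k=1$ for all $k\ge2$, so only the first gap matters, as in [17]. For $p=\infty$, tightness is equivalent, up to absolute constants, to $y_1-y_k\ge c\log k/\lambda$ for all $k$. The same holds for matrices.

**Theorem 3.4.** *Let $f$ be the largest eigenvalue on the real symmetric $m\times m$ matrices with the operator norm. If $Y$ has eigenvalues $y_1\ge\dots\ge y_m$, then*

$$\max_k\Big\{y_k+\frac{\lfloor\log_2k\rfloor}{16\lambda}\Big\}\le C^u_\lambda(f)(Y)\le\max_k\Big\{y_k+\frac{8400\log k}{\lambda}\Big\}. \tag{18}$$

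**Proof.** We may take $Y$ diagonal, with its entries in decreasing order. Restriction to diagonal matrices and Theorem 3.3 give the lower bound.

For the upper bound we use $f(Y)=\sup_{|v|=1}v^TYv$. Subtracting a multiple of the identity, we assume $y_1=0$. Put

$$\varphi=\lambda\|\cdot\|^2,\qquad\delta=\max_k\{y_k+(\log k)/\lambda\}\ge0.$$

By Theorem 2.3 it suffices to prove that $e_{14\varphi}(A_\varepsilon(Y))\le\varepsilon+\delta$ for all $\varepsilon>0$.

The function $\Lambda(Z)=\frac1{2\lambda}\log\operatorname{tr}e^{2\lambda Z}$ is a $\varphi$-semiconcave majorant of $f$ [12], and

$$\Lambda(Y)\le\delta+\frac1{2\lambda}\log\sum_kk^{-2}\le\delta+\frac1{4\lambda}.$$

If $v$ is a unit vector with $v^TYv\ge-\varepsilon$, then $v^THv\le\Lambda(Y+H)+\varepsilon$ for all $H$. Hence $e_\varphi(A_\varepsilon(Y))\le\varepsilon+\delta+1/(4\lambda)$. By Lemma 2.2(ii), this settles the case $\varepsilon+\delta\ge1/(4\lambda)$.

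Otherwise $\theta:=4\lambda\varepsilon<1$ and $y_k\le-1/(4\lambda)$ for $k\ge2$. Write such a vector as $v=v_1e_1+w$ with $w\perp e_1$, changing its sign if necessary so that $v_1\ge0$. Then $|w|^2\le\theta$. Define the unit vector

$$\tilde v=\tilde v_1e_1+w/\sqrt\theta,\qquad\tilde v_1\ge0.$$

It satisfies $\tilde v^TY\tilde v\ge-1/(4\lambda)$, and

$$v^THv=(1-\theta)H_{11}+\theta\,\tilde v^TH\tilde v+2\big(v_1-\sqrt\theta\,\tilde v_1\big)\langle He_1,w\rangle.$$

The last term is at most $2\sqrt\theta\,|He_1|\le\lambda|He_1|^2+\theta/\lambda$. Therefore

$$\sigma_{A_\varepsilon(Y)}(H)\le(1-\theta)H_{11}+\theta\Big(\Lambda(Y+H)+\frac1{4\lambda}\Big)+\lambda|He_1|^2+\frac\theta\lambda.$$

The right side is $2\varphi$-semiconcave in $H$. Its value at $H=0$ is at most $7\theta/(4\lambda)=7\varepsilon$. Lemma 2.2(ii) gives $e_{14\varphi}(A_\varepsilon(Y))\le\varepsilon$. □

## 4. Smooth approximations for semi-infinite maxima

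In this section Lemma 2.5 is used to construct an explicit smoothing of $u\mapsto\sup_Ku$.

Let $(K,\rho)$ be a *$D$-doubling* metric space, where $D\ge2$ is an integer. By this we mean that every subset of diameter at most $r$ splits into at most $D$ subsets of diameter at most $r/2$. Every subset of a $d$-dimensional normed space is $9^d$-doubling, by the usual volume argument.

For a centre $o\in K$, consider the shells

$$K_k=\{t:2^{k-1}<\rho(t,o)\le2^k\},\qquad k\in\mathbb Z.$$

Put $r_o=2^k$ on $K_k$, and $r_o(o)=0$. Choose nested partitions $\mathcal B_{k,j}$, $j\ge0$, of each non-empty shell, starting with $\mathcal B_{k,0}=\{K_k\}$. We require that $\mathcal B_{k,j}$ have at most $D^j$ cells, each of diameter at most $2^{k+1-j}$.

For a finitely supported probability measure $\mu$ on $K$, let $\pi_o(\mu)$ be the law of $r_o$ under $\mu$, and put

$$V_o(\mu)=V(\pi_o(\mu))+\sum_k\sum_{j\ge1}4^k2^{-j}\sum_{B\in\mathcal B_{k,j}}\mu(B)\log\frac{\mu(K_k)}{\mu(B)}. \tag{19}$$

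Terms with $\mu(B)=0$ are omitted. The use of entropies on nested partitions is a standard chaining idea; compare [9]. The first term in (19) joins the shells without loss. Our smoothing is

$$M_\lambda(u)=\sup_\mu\Big\{\int u\,d\mu+\frac{13}{2\lambda}\inf_{o\in K}V_o(\mu)\Big\},\qquad u:K\to\mathbb R. \tag{20}$$

**Lemma 4.1.** *We have $0\le V_o(\mu)\le(6+8\log D)\int\rho(t,o)^2\,d\mu(t)$. Moreover, $\frac{13}{2\lambda}V_o$ satisfies (11).*

The proof is in the Appendix.

**Theorem 4.2.** *Let $K$ be $D$-doubling, and put $c_D=39+52\log D$.*

(i) *$M_\lambda$ is convex and non-decreasing, commutes with constants and satisfies (12).*

(ii) *For every $u:K\to\mathbb R$,*

$$\sup_Ku\le M_\lambda(u)\le\inf_{o\in K}\sup_{t\in K}\Big\{u(t)+\frac{c_D}\lambda\rho(t,o)^2\Big\}. \tag{21}$$

*In particular, the error is at most $c_D\operatorname{diam}(K)^2/\lambda$. It is zero if $u(t)\le u(o)-c_D\rho(t,o)^2/\lambda$ for some $o$ and all $t$.*

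(iii) *Let $N$ be any functional, convex or not, that satisfies (12) and $N(u)\ge\sup_Ku$ for all $u$. Then $M_{16c_D\lambda}(u)\le N(u)$ for every $u$.*

**Proof.** Inequality (11) is preserved by infima, so (i) follows from Lemmas 2.6 and 4.1. The bounds on $V_o$ give (ii).

For (iii) we may assume $N(u)<\infty$. Fix $o,t\in K$, and apply (12) with $h=\tau\rho(\cdot,o)$, where $\tau=\rho(t,o)/(4\lambda)$. This gives

$$N(u)\ge\frac{u(t)+u(o)}2+\frac{\rho(t,o)^2}{16\lambda}.$$

Hence

$$u(t)+\frac{\rho(t,o)^2}{16\lambda}\le N(u)+\frac12\Big(\sup_Ku-u(o)\Big).$$

Take the supremum over $t$, let $u(o)\to\sup_Ku$, and use (21). □

**Remark 4.3.** Subsets of $K$ are again $D$-doubling, so the constants are the same for every discretisation. The order $\log D$ in (21) cannot be improved. For $D$ points at mutual distance one, (15) forces $N(0)\ge\lfloor\log_2D\rfloor/(16\lambda)$.

**Remark 4.4.** For $K\subset\mathbb R$ there is a simpler formula. In (20), let $o$ range over $\mathbb R$, and replace $\frac{13}2V_o(\mu)$ by $V(\pi^+)+V(\pi^-)$. Here $\pi^\pm$ are the laws under $\mu$ of the positive and negative parts of $t-o$.

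For $1$-Lipschitz $h$ we have $|\int h\,d(\mu_1-\mu_0)|\le W^++W^-$, where $W^\pm=W(\pi_0^\pm,\pi_1^\pm)$. By (10), the gain at the midpoint is at least

$$\frac{(W^+)^2+(W^-)^2}8\ge\frac{(W^++W^-)^2}{16}.$$

So (11) holds. By Lemma 2.5, Theorem 4.2 then holds with $c_D$ replaced by $3/2$ and with $o\in\mathbb R$ in (21).

We now turn to minimax problems. No concavity in the index variable is assumed.

**Corollary 4.5.** *Let $K$ be bounded and $D$-doubling. Let $g:\mathbb R^n\times K\to\mathbb R$ be such that each $g(\cdot,t)$ is convex with $L$-Lipschitz gradient, $\bar g(z)=\sup_tg(z,t)$ is finite, and*

$$|\nabla_zg(z,s)-\nabla_zg(z,t)|\le\rho(s,t)\quad\text{for all }z,s,t.$$

*Then $\Phi_\lambda(z)=M_\lambda(g(z,\cdot))$ is a convex majorant of $\bar g$ with $(L+2\lambda)$-Lipschitz gradient.*

*Let $z^*$ minimise $\bar g$ on a compact convex set $C$ of diameter $R$. Then $N$ steps of the accelerated projected gradient method for $\Phi_\lambda$, started in $C$, give $z_N\in C$ with*

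$$\bar g(z_N)-\bar g(z^*)\le\frac{2(L+2\lambda)R^2}{(N+1)^2}+\inf_o\sup_t\Big\{g(z^*,t)-\bar g(z^*)+\frac{c_D}\lambda\rho(t,o)^2\Big\}. \tag{22}$$

**Proof.** The function $\Phi_\lambda$ is finite by (21). It is convex because $M_\lambda$ is convex and non-decreasing.

For $w\in\mathbb R^n$ put $h(t)=\nabla_zg(z,t)\cdot w$. Then $\operatorname{Lip}(h)\le|w|$ and

$$g(z\pm w,\cdot)\le g(z,\cdot)\pm h+\tfrac L2|w|^2.$$

By (12), $\Phi_\lambda$ satisfies (3) with penalty $(\lambda+L/2)|\cdot|^2$. Lemma 2.1(iii) gives the Lipschitz bound.

By [5, Theorem 4.4], $\Phi_\lambda(z_N)-\min_C\Phi_\lambda$ is at most the first term on the right of (22). Finally, use $\bar g(z_N)\le\Phi_\lambda(z_N)$, $\min_C\Phi_\lambda\le\Phi_\lambda(z^*)$ and (21). □

**Remark 4.6.** Taking $\lambda$ proportional to $N$ always gives the rate $O(N^{-1})$, with no logarithmic factor. Only the smoothing error at $z^*$ enters (22), so tightness can improve this rate. Suppose that

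$$g(z^*,t)\le\bar g(z^*)-c\,\rho(t,o)^a\qquad\text{for some }o\in K,\ c>0\text{ and all }t.$$

If $a=2$, the fixed choice $\lambda=c_D/c$ gives $O(N^{-2})$, although $\bar g$ may be non-smooth elsewhere. If $a>2$, the last term in (22) is $O(\lambda^{-a/(a-2)})$, and $\lambda=N^{(a-2)/(a-1)}$ gives $O(N^{-a/(a-1)})$.

These bounds count gradient steps. For finite $K$, each step requires maximising the explicit concave function in (20) over a simplex. We do not analyse the cost of that subproblem.

## 5. Comparisons between three approximation methods

We compare the methods on the grid $K=\{1/m,2/m,\dots,1\}$, with $m\ge2$. The natural measure of quality is the product of the uniform error and the largest second derivative along $1$-Lipschitz directions. For each method this product does not depend on the smoothing parameter.

Take the point $u=0$ and the direction $h(t)=t$. The variance of $h$ on the grid is $v_m=(m^2-1)/(12m^2)$.

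The Euclidean transform with parameter $\tau$ has error $(m-1)/(4m\tau)$ and Hessian $2\tau(\mathbf I-\frac1m\mathbf 1\mathbf 1^T)$ at $0$ [17, Theorem 2.11]. Its product is therefore at least $(m-1)v_m/2\sim m/24$.

The function $H_\beta$ has error $(\log m)/\beta$ at $0$, and second derivative $\beta v_m$ along $h$. Its product is at least $v_m\log m\sim(\log m)/12$.

The smoothing of Remark 4.4 has error at most $3/(8\lambda)$, as we see by taking $o=1/2$. Its second derivatives along $1$-Lipschitz directions are at most $2\lambda$. So its product is at most $3/4$ for every $m$.

The methods also differ in tightness. Let $u(t)=-(t-t_0)^2$, where $t_0$ is a grid point. Log-sum-exp is never tight. The Euclidean transform is tight only when $\tau\ge m^2/2$ [17, Corollary 2.3]. The smoothing of Remark 4.4 is tight for every $m$ as soon as $\lambda\ge3/2$.

## Appendix

**Proof of Lemma 2.5.** Since $G$ is non-increasing, both terms in (9) are non-negative. For $a,b,c>0$, the inequality $\log x\le x-1$ gives

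$$a\log\frac ba\le cb-a-a\log c.$$

This remains true for $a=0$ and $b\ge0$, with the left side read as zero. We take $a=G(t)$, $b=G(s)$ and $c=(s/t)^2$. We have

$$\int_s^\infty(s/t)^2\,dt=s,\qquad\int_0^t2\log(t/s)\,ds=2t.$$

So the double integral in (9) is at most

$$\int_0^\infty sG(s)\,ds-\int_0^\infty tG(t)\,dt+2\int_0^\infty tG(t)\,dt=\int r^2\,d\pi.$$

The variance term is at most $\frac12\int r^2\,d\pi$. This proves the upper bound.

Along the segment $\pi_\theta$, the double integral is a finite linear combination of terms $a\log(b/a)$, with $0\le a\le b$ affine in $\theta$. It is therefore continuous on $[0,1]$.

Let $r^*$ be the largest point of the two supports. If $r^*=0$ there is nothing to prove. Fix $0<\theta<1$, and write $G=G_\theta$ and $H=G_1-G_0$. Then $G>0$ on $[0,r^*)$, and $G=H=0$ elsewhere. In particular $V(\pi_\theta)$ is smooth on $(0,1)$. All integrals below are over $[0,r^*)$, where we put $\xi=H/G$.

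For positive affine $a,b$, the second derivative of $a\log(a/b)$ is $a(\dot a/a-\dot b/b)^2$. The mean of $\pi_\theta$ has derivative $\int H$, and its second moment is affine in $\theta$. Consequently

$$-\frac{d^2}{d\theta^2}V(\pi_\theta)=\Big(\int H\Big)^2+\iint_{s<t}G(t)\big(\xi(t)-\xi(s)\big)^2\,ds\,dt.$$

Since $G(s)\le1$, the double integral is at least

$$\iint_{s<t}G(s)G(t)\big(\xi(t)-\xi(s)\big)^2\,ds\,dt=\int G\int G\xi^2-\Big(\int G\xi\Big)^2.$$

As $G\xi=H$, the last square cancels the contribution of the variance. By the Cauchy–Schwarz inequality,

$$-\frac{d^2}{d\theta^2}V(\pi_\theta)\ge\int G\int\frac{H^2}G\ge\Big(\int|H|\Big)^2=W(\pi_0,\pi_1)^2.\qquad\square$$

**Proof of Lemma 4.1.** The innermost sum in (19) lies between $0$ and $\mu(K_k)\,j\log D$. Since $\sum_{j\ge1}j2^{-j}=2$, Lemma 2.5 gives

$$0\le V_o(\mu)\le\Big(\frac32+2\log D\Big)\int r_o^2\,d\mu.$$

The first claim follows from $r_o\le2\rho(\cdot,o)$.

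For the second claim, let $\mu=(1-\theta)\mu_0+\theta\mu_1$ with $0<\theta<1$, and let $\nu=\mu_1-\mu_0$. Only finitely many shells carry mass. For large $j$ the cells separate the points of the supports, so the innermost sum no longer depends on $j$. Thus $V_o$ is continuous on the closed segment and may be differentiated term by term in its interior. Shells and cells of zero $\mu$-mass carry no part of $\nu$, and we omit them.

Define the signed measures

$$\nu_k=\nu|_{K_k}-\frac{\nu(K_k)}{\mu(K_k)}\,\mu|_{K_k},$$

each of total mass zero. Differentiation gives $-\frac{d^2}{d\theta^2}V_o(\mu)=Q_1+Q_2$, where

$$Q_1\ge W\big(\pi_o(\mu_0),\pi_o(\mu_1)\big)^2,\qquad Q_2=\sum_k\sum_{j\ge1}4^k2^{-j}\sum_{B\in\mathcal B_{k,j}}\frac{\nu_k(B)^2}{\mu(B)}.$$

The bound on $Q_1$ is (10). For $Q_2$ we used the identity

$$\sum_B\frac{\nu(B)^2}{\mu(B)}-\frac{\nu(K_k)^2}{\mu(K_k)}=\sum_B\frac{\nu_k(B)^2}{\mu(B)}.$$

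Let $h$ be $1$-Lipschitz. We may assume $h(o)=0$. Let $\bar h(2^k)$ be the $\mu$-average of $h$ over $K_k$, and put $\bar h(0)=0$. Then

$$\int h\,d\nu=\int\bar h\,d\big(\pi_o(\mu_1)-\pi_o(\mu_0)\big)+\sum_k\int h\,d\nu_k. \tag{23}$$

Since $|\bar h(r)|\le r$ and the non-zero radii are powers of two, $\bar h$ is $3$-Lipschitz. The first term in (23) is therefore at most $3\sqrt{Q_1}$ in absolute value.

For a cell $B$, let $h_B=\frac12(\sup_Bh+\inf_Bh)$. If $B\in\mathcal B_{k,j}$ lies in $B'\in\mathcal B_{k,j-1}$, then

$$|h_B-h_{B'}|\le\tfrac12\operatorname{diam}B'\le2^{k+1-j}.$$

We telescope $h$ along the partitions and use $\nu_k(K_k)=0$. With the Cauchy–Schwarz inequality this gives

$$\sum_k\Big|\int h\,d\nu_k\Big|\le\sum_{k,j,B}2^{k+1-j}|\nu_k(B)|\le2\Big(\sum_{k,j,B}2^{-j}\mu(B)\Big)^{1/2}\sqrt{Q_2}\le2\sqrt{Q_2}.$$

By (23),

$$\Big(\int h\,d\nu\Big)^2\le\big(3\sqrt{Q_1}+2\sqrt{Q_2}\big)^2\le13(Q_1+Q_2).$$

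This holds for every $\theta\in(0,1)$. Hence the value of $V_o$ at the midpoint exceeds the average of its end values by at least $\frac1{104}(\int h\,d\nu)^2$. Multiplying by $13/(2\lambda)$ gives (11). □
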